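# The Price of Bluffing in Bayesian Interference Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two wireless devices that share a flat fading Gaussian channel. Each knows only the two gains incident on its own receiver and cannot prove their values to anyone. Each may use any input distribution and maximizes its own mutual information. We ask what fraction of the sum capacity $C$ can be guaranteed for all gains, up to an additive constant, in $\eta$-equilibrium with $\eta$ arbitrarily small.

Without messages the answer is exactly $2/3$. With messages it is exactly $3/4$. One exchange of unverifiable reports supports an ex post equilibrium with sum rate at least $\frac34C-11$ bits. No scheme without money guarantees a larger fraction. This remains true if a regulator dictates the transmitted signals, and if the game is repeated with fixed gains and equally patient devices.

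An entry cost changes the picture. Suppose that a patient primary device faces a myopic secondary whose gains are redrawn in each period. For any positive entry cost there are priors under which every equilibrium of a long enough game has expected sum rate $O(\sqrt{\mathbb E C})$. Compulsory entry restores the fraction $3/4$.

## 1 Introduction

A device in an unlicensed band can measure the interference it suffers, but its neighbor cannot check the measurement. The device may therefore pretend that interference does not bother it, in the hope that the neighbor will yield. We determine how much capacity such bluffing costs.

Adlakha, Johari and Goldsmith [1] introduced Bayesian interference games to study this situation. In their static game, with a restricted set of power profiles, the only symmetric equilibrium spreads power over the whole band. In their repeated game they construct an equilibrium in which a primary user deters entry by bluffing. They suggest that competitive sharing is highly inefficient and needs regulation. This leaves two questions. How efficient can the *best* equilibrium be, and how much can a regulator add?

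The case of known gains is well understood. Etkin, Parekh and Tse [7] sustain spectrum sharing through repeated play. Berry and Tse [4] allow arbitrary codes and find the Nash equilibrium region to within one bit. In their deterministic model some equilibrium always attains the sum capacity. For private gains, Noam, Leshem and Messer [13] find approximate equilibria that improve on spreading for certain priors, with a choice between two power profiles. To our knowledge, no published equilibrium guarantees a positive fraction of the sum capacity when all gains are private and unverifiable.

In Section 2 we allow arbitrary input distributions in the static game of [1]. We construct a symmetric equilibrium that guarantees $2/3$ of the sum capacity, and show that this is optimal. In Section 3 the users first exchange reports, and the guarantee rises to $3/4$. Each user leaves gaps in its signal for its neighbor. The density of the gaps depends only on the user's own gains, and a false report from the neighbor can only remove gaps.

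In Section 4 we turn to repeated games. We show that a regulator without money cannot improve on $3/4$. We then show that, with an entry cost and no regulator, reputation can destroy almost all of the capacity in *every* equilibrium. In the worst case, then, a regulator gains nothing by controlling the signals, but it can gain an unbounded factor by securing entry.

Several of our tools come from earlier work. The efficiency criterion is the normalized sum capacity of Aggarwal, Avestimehr and Sabharwal [2], who study cooperative users with local knowledge. The picture of a signal as a stack of levels follows Bresler and Tse [5]. Bustin and Shamai [6] use superposition codes to shape mutual information as a function of gain. Loading a code so that the neighbor cannot raise its rate is an idea of Berry and Tse [4]. The reputation step follows Fudenberg and Levine [9] and Gossner [10]. Spectrum mechanisms with payments, such as [12], are outside our scope.

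## 2 Static Interference Games with Arbitrary Signals

We first define the model and bound the sum capacity. We then build the signals used in both of our equilibria, and apply them to the game without messages.

### 2.1 Preliminaries

Throughout, $j$ is the user other than $i$, logarithms are to base 2, and $x^\pm=\max(\pm x,0)$. Over a block of $N$ complex symbols, receiver $i$ observes
$$Y_i=h_{ii}X_i+h_{ji}X_j+Z_i ,$$
where the noises are independent, white, complex Gaussian and of unit variance. The *type* of user $i$ is $(h_{ii},h_{ji})$, and only user $i$ knows it. The gains $g_{ii}=|h_{ii}|^2$ and $g_{ji}=|h_{ji}|^2$ lie in $(0,G]$, where $G\ge1$ is arbitrary.

A *signal* is the law of a pair $(Q_i,X_i)$ with $X_i\in\mathbb C^N$ and $\mathbb E\|X_i\|^2\le N$. Both receivers see $Q_i$, which may be thought of as a published codebook. The two pairs are drawn independently, and user $i$ earns
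$$\Pi_i=\tfrac1N I(X_i;Y_i\mid Q_1,Q_2).$$
This rate is achieved by an outer random code over independent blocks. The power profiles of [1] correspond to Gaussian signals with diagonal covariance.

A strategy pair is an *ex post $\eta$-equilibrium* if, for every pair of types, neither user can gain more than $\eta$ by deviating. It is then a Bayes–Nash $\eta$-equilibrium for every prior.

Let $C$ be the sum capacity with known gains and cooperative users. A class of games *guarantees the fraction $\rho$* if there is a constant $c$ with the following property. For all $G$ and $\eta>0$, some game in the class, with some block length, has an ex post $\eta$-equilibrium in which $\Pi_1+\Pi_2\ge\rho C-c$ for all gains. Spreading guarantees no positive fraction: if all gains equal $G$, it yields at most 2 bits, while $C\ge\log G$.

Put
$$\ell(x)=\log(1+2^x),\qquad n_i=\log(1+g_{ii}),\qquad a_i=\log g_{ji},\qquad \sigma_i=a_i-n_i .$$
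We call $J_i=[\sigma_i,a_i]$ the *window* of user $i$. Picture the signal of user $j$ as a stack of levels, indexed by their depth in bits below full power. The window is the range of depths that overlaps the signal of user $i$ at receiver $i$.

This picture has an exact form. Let $\Phi_j(x)=\frac1N I(X_j;2^{x/2}X_j+Z\mid Q_j)$. Writing $\Pi_i$ as a difference of entropies gives
$$\Pi_i=n_i+\Phi_j(\sigma_i)-\Phi_j(a_i)\quad\text{for a full-power white Gaussian }X_i,\tag{1}$$
$$\Pi_i\le n_i+\ell(\sigma_i)-\Phi_j(a_i)\quad\text{for every signal of user }i.\tag{2}$$

With $|\cdot|$ denoting length, define
$$L_i=|J_i\cap(-\infty,0]|=\min(n_i,\sigma_i^-),\qquad m_i(\theta)=|J_i\cap[0,\theta]|,$$
$$k_i=m_i(n_j),\qquad z_i=m_i(L_j),\qquad \Lambda=\max(k_1,\,k_2,\,z_1+z_2).$$
Note that $z_i\le\min(k_i,L_j)$.

**Lemma 1.** $C\le n_1+n_2-\Lambda+2\log3$.

*Proof.* Clearly $C\le n_1+n_2$. Giving $X_i$ and $h_{ji}X_j+Z_i$ to receiver $j$ yields the standard one-sided bound
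$$C\le\log(1+g_{ii}+g_{ji})+\log\Big(1+\frac{g_{jj}}{1+g_{ji}}\Big)=n_1+n_2-[\ell(a_i)-\ell(\sigma_i)-\ell(a_i-n_j)].$$
Since $x^+\le\ell(x)\le x^++1$, the bracket is at least $k_i-2$ when $k_i>0$. This proves the lemma unless $z_1$ and $z_2$ are both positive.

In that case $0<a_i<n_i$ and $z_j=\min(a_j,n_i-a_i)$ for both users. Theorem 1 of Etkin, Tse and Wang [8] states that
$$C\le\sum_i\log\Big(1+g_{ji}+\frac{g_{ii}}{1+g_{ij}}\Big).$$
Term $i$ is at most $\log3+\max(a_i,n_i-a_j)=\log3+n_i-z_j$. ∎

### 2.2 Layered Signals

A *ladder* is a compact subset of $[0,\infty)^2$ that contains $(0,0)$ and is totally ordered coordinatewise. It describes a superposition code. A point $(t,r)$ says that the top layers have total rate $r$ and leave power $2^{-t}$ for the rest. The *profile* of the ladder is
$$\varphi(x)=\min_{(t,r)}\,[\,r+\ell(x-t)\,].$$
The following random coding lemma is proved in the appendix.

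**Lemma 2.** *For all $K,\eta>0$ there are a block length $N$ and a signal for each ladder in $[0,K]^2$ such that the following holds for all gains. Let user $j$ use a ladder with profile $\varphi_j$, and put*
$$\psi(s)=s-[\varphi_j(\sigma_i+s)-\varphi_j(\sigma_i)].$$

*(a) No signal of user $i$ earns more than $\psi(n_i)+\eta$.*

*(b) A ladder of user $i$ earns at least $\psi(n_i)-\eta$ if all its points satisfy $r\ge\psi(\min(t,n_i))$.*

Profiles are nondecreasing and 1-Lipschitz. Hence $\psi$ is nondecreasing, and $\psi(s)\le s$ for $s\ge0$.

We now build ladders that leave a prescribed fraction of each level empty. A *gap density* is a nondecreasing step function $f:\mathbb R\to\{0\}\cup[\frac14,\frac34]$ that vanishes on $(-\infty,4)$. Put
$$t_f(x)=\begin{cases}x+\log\frac{f(x)}{1-f(x)},&f(x)>0,\\[2pt]0,&f(x)=0,\end{cases}\qquad d_f(x)=\ell'(x-t_f(x)).$$
The function $t_f$ is nonnegative and nondecreasing. We have $d_f=1-f$ where $f>0$, and $d_f=\ell'$ elsewhere. In particular $d_f\ge\ell'-f$.

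Let $J$ be a closed interval, possibly unbounded below, with right endpoint $a\le\log G$. Define $t(x)$ to be $0$ to the left of $J$, $t_f(x)$ on $J$, and $t_f(a)$ to the right of $J$. Set
$$\varphi(x)=\int_{-\infty}^x\ell'(y-t(y))\,dy,\qquad r(x)=\varphi(x)-\ell(x-t(x)).$$
Since $t$ is nondecreasing, $r(x)=\int_{-\infty}^x[\ell'(y-t(y))-\ell'(y-t(x))]\,dy$ is nonnegative and nondecreasing. For the same reason,
$$r(x')+\ell(x-t(x'))-\varphi(x)=\int_{x'}^x[\ell'(y-t(x'))-\ell'(y-t(y))]\,dy\ge0$$
for all $x,x'$. Thus the closure of $\{(t(x),r(x))\}$ is a ladder with profile $\varphi$. We call it $\mathcal L(f,J)$. It lies in $[0,\log G+2]^2$. Since $t\le t_f$,
$$\varphi'\ge d_f\ \text{ almost everywhere, with equality on }J.\tag{3}$$

**Lemma 3.** *Let user $j$ use $\mathcal L(f_j,J')$, and put $u_i=\int_{J_i}(1-d_{f_j})$.*

*(a) Whatever $J'$ is, no signal of user $i$ earns more than $u_i+\eta$.*

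*(b) Suppose that $J'\supseteq J_i$ and that user $i$ uses $\mathcal L(f_i,J)$. Put*
$$F(x)=\int_{J\cap(-\infty,x]}f_i,\qquad D(s)=\int_{\sigma_i}^{\sigma_i+s}d_{f_j}.$$
*Then user $i$ earns at least $u_i-\eta$, provided that*
$$D(t_{f_i}(x))\ge F(x)+\log\frac1{1-f_i(x)}\tag{4}$$
*for every $x\in J$ with $x<n_i+4$ and $f_i(x)>0$.*

*Proof.* By (3), $\psi(s)\le s-D(s)$ for $s\ge0$. In particular $\psi(n_i)\le u_i$, with equality if $J'\supseteq J_i$. This proves (a).

For (b) we check the condition of Lemma 2(b). It is a closed condition and holds at $(0,0)$. So it suffices to consider the points $(t(x),r(x))$ with $x\in J$ and $f_i(x)>0$. Let $\varphi$ be the profile of user $i$. At such points $r(x)=\varphi(x)+\log f_i(x)$. Also $\varphi(x)\ge\ell(x)-F(x)\ge x-F(x)$, because $d_{f_i}\ge\ell'-f_i$. If $x<n_i+4$, then (4) gives
$$r(x)\ge t(x)-F(x)-\log\frac1{1-f_i(x)}\ge t(x)-D(t(x))\ge\psi(t(x)).$$

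Now let $x\ge n_i+4$. We must show $r(x)\ge\psi(n_i)$. If $f_i$ vanishes on $J\cap(-\infty,n_i+4)$, then $\varphi(x)\ge\ell(n_i+4)$, and so $r(x)\ge n_i\ge\psi(n_i)$. Otherwise some $x'\in J\cap[n_i+2,n_i+4)$ has $f_i(x')>0$. Then $t(x')\ge x'-\log3\ge n_i$, and $r(x)\ge r(x')\ge\psi(t(x'))\ge\psi(n_i)$. ∎

To estimate $u_i$, note that $1-d_f\ge f$ and $\int_{-\infty}^0\ell'=1$. Hence, for $\theta\ge0$,
$$u_i\ge L_i-1+\int_{J_i}f_j,\qquad |J_i\cap[\theta+4,\infty)|\ge n_i-L_i-m_i(\theta)-4.\tag{5}$$

### 2.3 The Game without Messages

In the static game each user chooses a signal as a function of its own type.

**Theorem 1.** *For all $G$ and $\eta>0$, the static game with a suitable block length has a symmetric ex post $\eta$-equilibrium in which, for all gains,*
$$\Pi_1+\Pi_2\ge\tfrac23C-10 .$$
*No larger fraction than $2/3$ can be guaranteed, even by strategies that are not in equilibrium.*

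*Proof.* User $i$ uses $\mathcal L(f_i,(-\infty,\log G])$, where
$$f_i(x)=\tfrac13\big(\mathbf 1\{x\ge L_i+4\}+\mathbf 1\{x\ge n_i+4\}\big).$$
Take $x<n_i+4$ with $f_i(x)>0$. Then $L_i<n_i$, so $L_i=\sigma_i^-$. Moreover $f_i(x)=\frac13$, $t_{f_i}(x)=x-1$ and $F(x)=(x-L_i-4)/3$. Since $d_{f_j}\ge\frac13$ on $[0,\infty)$,
$$D(x-1)\ge(x-1-L_i)/3=F(x)+1 .$$
So (4) holds. Lemma 3, applied with tolerance $\min(\eta/2,0.1)$, shows that the strategies form an ex post $\eta$-equilibrium.

By (5), $u_i\ge\frac23n_i+\frac13(L_i-z_i-k_i)-\frac{11}3$. Using $z_i\le L_j$, $k_i\le\Lambda$ and Lemma 1, we get
$$u_1+u_2\ge\tfrac23(n_1+n_2-\Lambda)-\tfrac{22}3\ge\tfrac23C-9.5 .$$

For the converse we adapt an argument of [2]. Suppose that $\Pi_1+\Pi_2\ge\rho C-c$ for all gains. Call a type *large* if both its gains are $G$. A user with direct gain 1 earns at most one bit, so against it a large user $i$ must earn at least $\rho\log G-c-1$. The signal of the large type therefore has $\Phi_i(\log G)\ge\rho\log G-c-1$. When both users are large, (2) gives
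$$\rho\log G-c\le2\log(1+2G)-2(\rho\log G-c-1).$$
Letting $G\to\infty$ yields $\rho\le2/3$. ∎

## 3 A Two-Stage Game with Reports

We now add a first stage in which each user reports a window. Reports are free, unverifiable and nonbinding. In the second stage the users choose signals. A deviating user may change both its report and its signal.

Put $\beta_i=\min(|\sigma_i|,n_i)$, so that $L_i\le\beta_i\le n_i$, and define
$$f_i(x)=\tfrac14\big(\mathbf 1\{x\ge L_i+4\}+\mathbf 1\{x\ge\beta_i+4\}+\mathbf 1\{x\ge n_i+4\}\big).$$
The strategy of user $i$ is to report $J_i$ truthfully and, on hearing the report $\hat J_j$, to use $\mathcal L(f_i,\hat J_j)$.

Truthfulness will follow at once from Lemma 3(a). The harder point is that a user must not want to fill its own gaps. At some levels of its receiver the two gap densities can be $\frac12$ and $\frac34$, which add up to more than one. The thresholds are chosen so that the levels above always carry enough surplus rate to make up the difference.

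**Theorem 2.** *For all $G$ and $\eta>0$, and a suitable block length, these strategies form a symmetric ex post $\eta$-equilibrium in which, for all gains,*
$$\Pi_1+\Pi_2\ge\tfrac34C-11 .$$

*Proof.* We again use Lemma 3 with tolerance $\min(\eta/2,0.1)$. A report of user $i$ changes the interval used by user $j$, but not $f_j$. By Lemma 3(a), no deviation earns more than $u_i+\eta/2$. The equilibrium claim therefore follows once we verify (4) with $J=J_j$.

Take $x\in J_j$ with $x<n_i+4$ and $f_i(x)>0$. As before $L_i=\sigma_i^-$. Put $w=x-L_i\ge4$, which is the length of $[\sigma_i^+,\sigma_i+x]$.

Suppose first that $f_i(x)=\frac14$. Then $t_{f_i}(x)=x-\log3$ and $F(x)\le(w-4)/4$. Since $d_{f_j}\ge\frac14$ on $[0,\infty)$, we have $D(x-\log3)\ge(w-\log3)/4$. Now (4) follows from $(4-\log3)/4>\log(4/3)$.

Otherwise $f_i(x)=\frac12$. Then $t_{f_i}(x)=x$ and $\beta_i=|\sigma_i|$, and we must show $D(x)\ge F(x)+1$. Because $J_j$ has length $n_j$,
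$$4F(x)\le\min(w-4,\ n_j)+x-|\sigma_i|-4 .$$
Next, $1-f_j(y)\ge\frac14+\frac14\mathbf 1\{y<n_j+4\}$. Together with $d_{f_j}\ge\ell'-f_j$ and $\int_0^\infty(1-\ell')=1$, this gives
$$4D(x)+4\ge w+\min(w,\ n_j+4-\sigma_i^+)=\min(2w,\ x-|\sigma_i|+n_j+4).$$
Since $x-|\sigma_i|\le w$, both terms of the last minimum are at least $4F(x)+8$. This proves (4).

It remains to bound the sum rate. Put $b_i=m_i(\beta_j)\le k_i$. By (5),
$$u_i\ge\tfrac34n_i+\tfrac14(L_i-z_i-b_i-k_i)-4 .\tag{6}$$
We claim that
$$z_1+z_2+b_1+b_2\le L_1+L_2+\Lambda .\tag{7}$$
Recall that $z_i\le L_j$, and label the users so that $\sigma_1\ge\sigma_2$.

- If $\sigma_1\le0$, then $\beta_i=L_i$ for both users, so $b_1+b_2=z_1+z_2\le\Lambda$.
- If $b_1=0$, then $b_1+b_2\le k_2\le\Lambda$.
- If $\sigma_1>0$ and $b_1>0$, then $\beta_2>\sigma_1\ge\sigma_2$. This forces $\sigma_2<0$ and $L_2=\beta_2>\sigma_1$. Adding the inequalities $z_1\le L_2-\sigma_1$, $\ z_2\le L_1$, $\ b_1\le\Lambda$ and $b_2\le\beta_1\le\sigma_1$ gives (7).

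By (6), (7), $k_i\le\Lambda$ and Lemma 1,
$$u_1+u_2\ge\tfrac34(n_1+n_2-\Lambda)-8\ge\tfrac34C-10.4 .\qquad∎$$

Playing these strategies afresh in every period is also an $\eta$-equilibrium of the repeated two-stage game, for any horizon and with patient or myopic users. The opponent ignores the history, so a deviation gains at most $\eta$ per period.

## 4 Repeated Games: Regulation and Reputation

We first show that repetition and regulation cannot improve the fraction in Theorem 2. We then add the entry decision of [1].

### 4.1 A Repeated Game with a Regulator

In a *regulated game* the gains are drawn once. Both users weight period $\tau$ by the same $\lambda_\tau\ge0$, where $\sum_\tau\lambda_\tau=1$. They may exchange any public or private messages with each other and with a regulator. The regulator may know the prior and the cross gains, observe all past transmitted blocks, and dictate the signals.

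Let $W_i$ be the information of user $i$ just before it transmits in a given period, including codebooks and private instructions. The block $X_i$ is drawn with fresh randomness from a law determined by $W_i$, and $\mathbb E\|X_i\|^2\le N$. User $i$ earns $\frac1NI(X_i;Y_i\mid W_i)$ in that period. It then observes $Y_i$, or equivalently $Y_i-h_{ii}X_i$. We write $\Pi_i$ for its weighted average payoff.

There are two restrictions. There is no money, and direct gains are unverifiable: they influence the play only through their owners' choices. The games of Sections 2 and 3 are special cases.

Let $h_{12}=h_{21}=\sqrt g$ with $g\ge1$. Call user $i$ *low* if $h_{ii}=\sqrt g$ and *high* if $h_{ii}=g$. A low user who imitates a high one pretends to be less sensitive to interference than it is, as in the bluff of [1].

**Theorem 3.** *Let each user be high independently with probability $\varepsilon\in(0,1)$. Consider any regulated game, and any strategies from which no type can gain more than $\eta$ in expectation by deviating. At one of the two type profiles with exactly one high user,*
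$$\Pi_1+\Pi_2\le\frac{3+\varepsilon}4\,C+4+\eta .$$
*For an ex post $\eta$-equilibrium the bound holds with $\varepsilon=0$.*

*Proof.* Put $\gamma=\log(1+2g)$. Fix a period and a law of play. Let
$$Y=\sqrt g\,(X_1+X_2)+Z,\qquad Y_i'=gX_i+\sqrt g\,X_j+Z .$$
In this play user $i$ earns $A_i=\frac1NI(X_i;Y\mid W_i)$ if it is low, and $B_i=\frac1NI(X_i;Y_i'\mid W_i)$ if it is high. We claim that
$$A_1+A_2\le\gamma,\qquad B_i+A_j\le A_i+\gamma .\tag{8}$$

Fix $i$, and let $V_k=\sqrt g\,X_k+Z'$ for $k=1,2$, with fresh noise $Z'$. Write $\mathcal E(\cdot)=\frac1NH(\cdot\mid W_i)-\log\pi e$, where $H$ is differential entropy. Then
$$A_i=\mathcal E(Y)-\mathcal E(V_j),\qquad B_i=\mathcal E(Y_i')-\mathcal E(V_j).$$
Each block is drawn with fresh randomness, so
$$A_j\le\tfrac1NI(X_j;Y\mid W_1,W_2)\le\tfrac1NI(X_j,W_j;Y\mid W_i)=\tfrac1NI(X_j;Y\mid W_i)=\mathcal E(Y)-\mathcal E(V_i).$$
By data processing the last quantity is at most $\mathcal E(V_j)$. Thus $A_i+A_j\le\mathcal E(Y)\le\gamma$.

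The vector $Y_i'-\sqrt g\,V_i=\sqrt g\,X_j+Z-\sqrt g\,Z'$ has power at most $1+2g$. Therefore
$$H(Y_i'\mid W_i)\le I(X_i;V_i\mid W_i)+H(Y_i'-\sqrt g\,V_i)$$
gives $\mathcal E(Y_i')\le\mathcal E(V_i)+\gamma$. Combining this with the bound on $A_j$ proves the second part of (8).

Now average (8) over periods. Use the superscript $0$ for the play when both users are low, and $i$ for the play when only user $i$ is high. A low user can follow the strategy of its high type, and doing so produces the same law of play. Its payoff against a high opponent is then at least zero, so
$$(1-\varepsilon)A_i^i\le(1-\varepsilon)A_i^0+\varepsilon A_i^j+\eta .$$
By (8), $A_1^0+A_2^0\le\gamma$ and $A_i^j\le\gamma-A_j^j$. Summing over $i$ gives
$$A_1^1+A_2^2\le(1+\varepsilon)\gamma+2\eta .$$
Hence, for some $i$, the sum rate $B_i^i+A_j^i$ is at most $\frac{3+\varepsilon}2\gamma+\eta$. At that profile $C\ge2\log g\ge2\gamma-4$, which proves the bound. In an ex post equilibrium the incentive constraint holds with $\varepsilon=0$. ∎

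Letting $g\to\infty$ and using Theorem 2, we obtain our main conclusion.

**Corollary 1.** *The largest fraction of the sum capacity guaranteed by regulated games is exactly $3/4$. It is attained in one period, with one exchange of reports and no regulator.*

### 4.2 A Repeated Game with Entry

As in [1], user 1 is now a *primary*, whose gains are drawn once and who maximizes its average payoff over $T$ periods. User 2 is a myopic *secondary* with perfect recall. We depart from [1] by allowing messages and arbitrary signals. We also keep the secondary's type private and redraw it independently in each period.

In each period the users exchange arbitrary messages, and the secondary decides whether to enter. If it stays out, $(\Pi_1,\Pi_2)=(n_1,0)$. If it enters, both users choose signals, and the secondary pays a fixed cost $\kappa>0$ out of its rate $\Pi_2$. Each user then learns which signal the other chose.

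In an *$\eta$-equilibrium*, no type of the primary can raise its expected average payoff by more than $\eta$. In addition, the secondary cannot raise its expected payoff in any period by more than $\eta$ by deviating in that period. One equilibrium in the setting below is that the primary always sends white Gaussian noise and the secondary never enters.

**Theorem 4.** *Fix $\kappa>0$. For every sufficiently large integer $M$ there is a prior with independent types and $\mathbb EC\ge M^2-M$ such that the following holds. If $T\ge M^9$ and $\eta\le M^{-5}$, then every $\eta$-equilibrium has expected average sum rate at most $(\kappa+4)M$.*

*Proof.* Choose $s\ge0$ with $\ell(-s)\le\kappa/4$. Asymptotic notation refers to $M\to\infty$ with $\kappa$ fixed.

With probability $1-1/M$ the secondary is *large*, with window $[s,s+M^2]$. Otherwise it has one of $M$ *small* types, each of probability $M^{-2}$. Their windows have length $M$ and tile the large window. With probability $1-M^{-2}$ the primary is *ordinary*, with window $[0,M]$. Otherwise it is *deaf*, with $g_{11}=2^{s+M^2}$ and $g_{21}=2^{-M}$. Since $C\ge n_2$, we have $\mathbb EC\ge M^2-M$.

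*Step 1: the ordinary primary keeps almost its full rate.* Call a signal of the primary *accommodating* if $\ell-\Phi_1>\kappa/4$ at the point $s+M^2$. The function $\ell-\Phi_1$ is nondecreasing. Indeed, the derivative of mutual information in the gain $g$ is $\log e$ times the minimum mean square error [11], and that error is at most $1/(1+g)$. By (2), against any other signal the secondary's rate is at most $\ell(-s)+\kappa/4\le\kappa/2$.

Let $\mathcal A_\tau$ be the event that the secondary enters in period $\tau$ and the primary accommodates. Let $\mathbb P$ be the law of play and $\mathbb P_d$ its law given a deaf primary, so that $\mathbb P_d\le M^2\,\mathbb P$. The deaf primary earns at most $n_1-\kappa/4$ when it accommodates. By (1), it can secure $n_1-\ell(-M)$ in every period. Hence $\mathbb P_d(\mathcal A_\tau)$ is $O(M^{-5})$ on average over $\tau$.

Let $p_\tau$ and $q_\tau$ be the probabilities of $\mathcal A_\tau$ under $\mathbb P$ and $\mathbb P_d$, given the secondary's information just after its entry decision. The relative entropy of $\mathbb P_d$ with respect to $\mathbb P$ is at most $2\ln M$. The secondary observes $\mathcal A_\tau$, so the chain rule and Pinsker's inequality give
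$$\frac1T\sum_\tau\mathbb E_d|p_\tau-q_\tau|\le\sqrt{\frac{\ln M}T}.$$
Thus $\mathbb E_d\,p_\tau=o(M^{-4})$ on average. Put $p_*=\kappa/(4M^2)$. By Markov's inequality, $\mathbb P_d(p_\tau\ge p_*)=o(M^{-2})$ on average.

Entering when $p_\tau<p_*$ has conditional expected payoff at most $\kappa/2+p_*M^2-\kappa=-\kappa/4$. Such an entry therefore has probability at most $4\eta/\kappa$ under $\mathbb P$, and $O(M^{-3})$ under $\mathbb P_d$. Altogether, the deaf primary faces entry in an expected fraction $o(M^{-2})$ of the periods.

The ordinary primary can imitate the deaf one, and it earns $M$ whenever the secondary stays out. Let $\delta_\tau$ be the expectation of $M-\Pi_1\ge0$ in period $\tau$, given an ordinary primary. It follows that $\frac1T\sum_\tau\delta_\tau\le1/M$.

*Step 2: the small secondaries earn almost nothing.* A small secondary has $g_{22}<2^M$, so $\Pi_2\le\Phi_2(M)$. An ordinary primary has $\Pi_1\le M+1-\Phi_2(M)$ by (2). Against it, therefore, $\Pi_2\le1+(M-\Pi_1)$. Against the deaf primary, $\Pi_2\le M$. So in period $\tau$ the conditional expected payoffs of the $M$ small types add up to at most $M+M^2\delta_\tau+1$.

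*Step 3: the large secondary earns little.* In period $\tau$, let every small type imitate the large type through the entry decision, and then send a white Gaussian signal. By (1), the rates of the small types against a given signal of the primary telescope to
$$M^2+\Phi_1(s)-\Phi_1(s+M^2).$$
By (2), this is at least the rate of the large type minus $\ell(s)$. The entry costs add up to at most $\kappa M$. The deviation raises the sum of the small types' payoffs by at most $M^2\eta$. Hence, in period $\tau$,
$$\mathbb E[\Pi_2\mid\text{large}]\le(\kappa+1)M+M^2\delta_\tau+O(1).$$

On average over $\tau$ this is at most $(\kappa+2)M+O(1)$. The small types add at most 1 to the expected sum rate, and the primary adds at most $M+O(1)$. The total is below $(\kappa+4)M$ for large $M$. ∎

The loss comes from a vanishing amount of doubt. With probability at least $1-2/M$, an ordinary primary meets a large secondary. If those types were known, the signals of Theorem 2 would give the secondary at least $\frac34M^2-M-11>\kappa$, and it would enter.

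A regulator that makes entry compulsory removes the collapse. The users can then play the equilibrium of Theorem 2 in every period, with sum rate at least $\frac34C-11$ under every prior.

## 5 Conclusion

For two users with private and unverifiable gains, the best guarantee is two thirds of the sum capacity without messages and three quarters with them. The last quarter is lost to bluffing, and a regulator without money cannot recover it. When entry is costly, bluffing can destroy all but a vanishing fraction of the capacity in every equilibrium, so the call for regulation in [1] is justified there.

We have not determined the best fraction of the *expected* capacity under a known prior, nor the exact order of the sum rate in Theorem 4. Frequency selective channels and larger networks also remain open.

## Appendix: Proof of Lemma 2

Entropy formulas of this kind for random superposition codes appear in Bandemer, El Gamal and Kim [3]. We give a direct proof because we need an error term that is uniform in the gains.

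Replace each ladder by a $\delta$-dense finite subset
$$(0,0)=(t_0,r_0)\le\dots\le(t_m,r_m),\qquad m\le2K/\delta+1 .$$
This changes each minimum below by $O(\delta)$, uniformly in the gains. The signal is
$$X=\sum_{k=1}^mU_k(w_1,\dots,w_k)+U_\infty .$$
The indices are independent, and $w_k$ is uniform on $\lceil2^{N(r_k-r_{k-1})}\rceil$ values. The codewords $U_k(\cdot)$ are independent white complex Gaussian vectors of power $2^{-t_{k-1}}-2^{-t_k}$, and together they form the published codebook. The vector $U_\infty$ is fresh white Gaussian noise of power $2^{-t_m}$.

Let $Q=(Q_1,Q_2)$ and $\mathcal E(\cdot)=\frac1NH(\cdot\mid Q)-\log\pi e$. With $V=h_{ji}X_j+Z_i$ we have $\Pi_i=\mathcal E(Y_i)-\mathcal E(V)$. We mark the ladder of user $j$ with primes, and write $\xi$ for error terms that tend to zero, uniformly in gains and ladders, as $N\to\infty$ and then $\delta\to0$.

*Upper bounds.* Let user $i$ use any signal. Reveal the first $k$ indices of user $j$, and bound the entropy of what remains by its power. This gives
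$$\mathcal E(Y_i)\le r_k'+\log(1+g_{ii}+g_{ji}2^{-t_k'})+m/N .$$
Minimizing over $k$, and repeating the argument with $g_{ii}=0$, we get
$$\mathcal E(Y_i)\le n_i+\varphi_j(\sigma_i)+\xi,\qquad\mathcal E(V)\le\varphi_j(a_i)+\xi .\tag{9}$$

*Lower bounds.* Let both users use ladders. The density $p(Y_i\mid Q)$ is an average over pairs of index sequences. Group these pairs by the lengths $(k,l)$ of their longest common prefixes with the transmitted sequences. Group $(k,l)$ contains a fraction at most $2^{-N(r_k+r_l')}$ of all pairs.

Condition on $Y_i$ and the transmitted indices and codewords, and average over the other codewords. Each term in group $(k,l)$ then has mean $p_{kl}(Y_i)$. Here $p_{kl}$ is the white Gaussian density centered at the contribution of the first $k$ and $l$ transmitted layers, with variance
$$v_{kl}=1+g_{ii}2^{-t_k}+g_{ji}2^{-t_l'} .$$
Let $m$ bound the number of layers of both users. Jensen's inequality gives
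$$H(Y_i\mid Q)\ge\mathbb E\min_{k,l}\big[N(r_k+r_l')-\log p_{kl}(Y_i)\big]-2\log(m+1).$$
Each $-\log p_{kl}(Y_i)$ has mean $N\log(\pi e\,v_{kl})$ and variance $N(\log e)^2$. Exchanging the expectation and the minimum therefore costs at most $(m+1)\sqrt N\log e$. Thus
$$\mathcal E(Y_i)\ge\min_{k,l}\,[\,r_k+r_l'+\log v_{kl}\,]-\xi .\tag{10}$$

Taking $g_{ii}=0$ in (10) gives $\mathcal E(V)\ge\varphi_j(a_i)-\xi$. With (9) this proves (a).

For (b), put $s_k=n_i-\log(1+g_{ii}2^{-t_k})$, so that $0\le s_k\le\min(t_k,n_i)$. Then $\log v_{kl}=n_i-s_k+\ell(\sigma_i+s_k-t_l')$, and the hypothesis gives $r_k\ge\psi(s_k)$. Every term in the minimum in (10) is therefore at least
$$\psi(s_k)+n_i-s_k+\varphi_j(\sigma_i+s_k)=n_i+\varphi_j(\sigma_i).$$
With the bound on $\mathcal E(V)$ in (9), this proves (b). ∎
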